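\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Cn}{C_{0fa}^{noisy}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{A capacity formula for adaptive zero-error communication with a class of noisy feedback links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider variable-length zero-error communication over a discrete memoryless channel (DMC) whose feedback passes through a second DMC, and assume that each link has a disprover, i.e.\ an output that rules out some input. Asadi and Devroye showed that the zero-undetected-error capacity of the forward link is achievable, and hence optimal when it equals that link's Shannon capacity. We give a regularized formula for the capacity of every such forward link, provided that the zero-undetected-error and Shannon capacities of the \emph{feedback} link coincide. This covers erasure, Z and noiseless feedback links. For other feedback links the formula gives lower and upper bounds. We also find the capacity in single-letter form when both links have binary inputs, and its limit when both links are nearly noiseless.
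\end{abstract}

\section{Introduction}
A block code can signal without error over a DMC $W$ only if two inputs have no output in common \cite{Shannon}. With perfect feedback and variable-length codes, a single zero in the channel matrix is enough, and the zero-error capacity then equals the Shannon capacity $C(W)$. This follows from Burnashev's work \cite{Burnashev}. Massey \cite{Massey} gave a direct argument, and named an output that rules out an input a \emph{disprover}.

When the feedback passes through a noisy channel $V$, the problem is tied to Forney's zero-undetected-error capacity $C_{0u}$ \cite{Forney}, for which the decoder may erase but may not err. Multi-letter formulas for $C_{0u}$ appear in \cite{ACZ,CN,BLS}. It equals $C$ for the channels of \cite{PS,CN}, and it tends to the Sperner capacity as the noise vanishes \cite{ACZ,BLS}. Asadi and Devroye \cite[Theorem 2]{AD17} proved that if both links have a disprover, the adaptive zero-error capacity with noisy feedback satisfies
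\begin{equation}\label{eq:old}
C_{0u}(W)\le \Cn(W,V)\le C(W);
\end{equation}
see also \cite{AD17b}. This gives the capacity when the two ends meet. In \cite{AD18} they obtained achievable rates between the two ends, for rate-limited noiseless feedback and for noisy feedback. For links with disprovers we know of no earlier upper bound below $C(W)$, and so of no case in which a capacity below $C(W)$ had been determined.

{\bf Contribution.} Assume that both links have a disprover. Theorem \ref{thm:main}, the main result, states that
\[
\Phi^*(W,C_{0u}(V))\le \Cn(W,V)\le \Phi^*(W,C(V)).
\]
Here $\Phi^*$ is a regularized information quantity of the forward channel that involves no feedback strategy or stopping time. The capacity is thereby determined for every forward channel whenever $C_{0u}(V)=C(V)$. It also follows that, for any $V$, the lower bound in \eqref{eq:old} is tight only if $C_{0u}(W)=C(W)$. Theorem \ref{thm:single} gives a single-letter upper bound for all pairs of links, and the exact capacity for a class that includes all pairs with binary inputs. Theorem \ref{thm:low} gives the low-noise limit for arbitrary patterns of zeros.

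Several ingredients are borrowed. Synchronization by a state bit is from \cite{Massey,AD17}. Verifying a tentative decision with zero error has been studied in source coding, with feedback in \cite{BE} and without it in \cite{ST}. Our scheme uses Wyner--Ziv binning \cite{WZ} and a chaining of blocks similar to that of \cite{GKV}. The converses use the rectangle property of two-party protocols \cite{KN}, and the auxiliary observer in Theorem \ref{thm:single} is in the spirit of the bounds on mismatch capacity in \cite{KG,SB}.

\section{Definitions}
Logarithms are to base 2, $h_2$ is the binary entropy function, and $x^n=(x_1,\dots,x_n)$. Typicality is robust typicality, and we use its standard properties from \cite[Ch.~2--3]{EGK}.

{\bf Channels.} The forward DMC is $(\cX,\cY,W)$ and the backward DMC is $(\cU,\cZ,V)$. The alphabets are finite, every output is reachable from some input, and the two links have independent noise. Put
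\[
\cX(y)=\{x:W(y|x)>0\},\qquad \cX(y^n)=\prod_i\cX(y_i),\qquad \cU(z)=\{u:V(z|u)>0\}.
\]
An output $y$ is a disprover if $\cX(y)\ne\cX$, and likewise for $z$. We write $I(P,W)$ for the mutual information across $W$ with input law $P$.

{\bf Zero-undetected-error capacity $C_{0u}$.} A zero-undetected-error (z.u.e.) decoder outputs a message if its codeword is the only one in $\cX(y^n)$, and erases otherwise. The capacity $C_{0u}(W)$ is the supremum of the rates of block codes without feedback whose maximal erasure probability tends to zero. Forney \cite{Forney} showed that, for $X\sim P$ and any $P$,
\begin{equation}\label{eq:forney}
C_{0u}(W)\ge E[-\log P(\cX(Y))].
\end{equation}
Thus $C_{0u}(W)>0$ exactly when $W$ has a disprover. Say that $W$ \emph{factorizes} if there are positive functions $A,B$ with $W(y|x)=A(x)B(y)$ whenever $W(y|x)>0$. In that case $C_{0u}(W)=C(W)$ \cite{CN}. Noiseless, erasure and Z-channels factorize, as does every channel whose bipartite graph has no cycle.

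{\bf Adaptive zero-error capacity $\Cn$.} We follow \cite{AD17}. The message $M$ is uniform on $\cM$. At time $i$ the transmitter sends $X_i=\mathcal F_i(M,Z^{i-1})$ and the receiver sends $U_i=\mathcal G_i(Y^{i-1})$. Silence, if available, counts as a letter of $\cU$. At a time $N\ge1$, which is a stopping time of $Y_1,Y_2,\dots$, the receiver outputs a function of $Y^N$ that equals $M$ with probability one. The next message starts after $D\ge N$ channel uses.

The capacity $\Cn(W,V)$ is the supremum of the $R$ for which there are codes with $\log|\cM|/E[D]\ge R$ and $|\cM|$ arbitrarily large. Asking for large $\cM$ loses nothing, since consecutive messages can be regarded as one. Our converses count only the first $N$ channel uses. Our schemes count everything needed to keep the two ends synchronized from one message to the next.

A \emph{run} is a value $(m,y^n,z^n)$ of $(M,Y^N,Z^N)$ that has positive probability. The word $x^n$ is a function of $(m,z^n)$, while $u^n$ and the receiver's decision are functions of $y^n$. Hence, if the receiver stops at $y^n$ with output $m'$, then
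\begin{equation}\label{eq:rect}
W^n\big(y^n|x^n(m,z^n)\big)\,V^n\big(z^n|u^n(y^n)\big)>0\quad\Longrightarrow\quad m=m'.
\end{equation}

{\bf The function $\Phi^*$.} A \emph{test} for $W$ consists of finitely valued random variables $(X,Y,S)$ with $P_{Y|X}=W$, and weights $a_s:\cX\to[0,\infty)$ such that $a_S(X)>0$ almost surely. The variable $S$ may depend on both $X$ and $Y$. Let
\[
\ell=E\left[\log\frac{\sum_{x\in\cX(Y)}a_S(x)}{a_S(X)}\right]\ge0 .
\]
For $r\ge0$ define
\begin{align}
\Phi(W,r)&=\sup_{\text{tests}:\ I(S;Y|X)\le r}\ \min\big\{I(X;Y),\ H(X|S)-\ell+r-I(S;Y|X)\big\},\label{eq:phi}\\
\Phi^*(W,r)&=\sup_{k\ge1}\frac1k\,\Phi(W^k,kr).\label{eq:phistar}
\end{align}
With $r=0$, constant $S$ and $a=P_X$, the second term in \eqref{eq:phi} is the right side of \eqref{eq:forney}.

The function $\Phi^*(W,\cdot)$ is nondecreasing and at most $C(W)$. It is also continuous on $(0,\infty)$. To see this, toss an independent coin and include its outcome in $S$. With probability $\lambda$ keep the given test, and otherwise let $S$ reveal $X$ and put all the weight on $X$. This multiplies $H(X|S)$, $\ell$ and $I(S;Y|X)$ by $\lambda$. Therefore $\lambda\Phi^*(W,r)\le\Phi^*(W,\lambda r)\le\Phi^*(W,r)$ for $0\le\lambda\le1$.

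\section{Adaptive zero-error communication with noisy feedback}
Throughout this section both links have a disprover. We begin with two lemmas that are used repeatedly.

The first reduces achievability to a fixed-length problem. A \emph{trial} of length $n$ and rate $\frac1n\log|\cM|$ uses both links $n$ times. The receiver then forms an estimate $\hat M$, and each party accepts or rejects on the basis of what it has seen. We require that $\hat M=M$ \emph{whenever both accept}. The trial \emph{fails} if either party rejects. The proof adds a forward confirmation to the protocol of \cite{Massey,AD17}.

\begin{lemma}\label{lem:trial}
If there are trials whose lengths tend to infinity, whose rates tend to $R$ and whose average failure probabilities tend to zero, then $\Cn(W,V)\ge R$.
\end{lemma}
\begin{proof}
Discard the worse half of the messages, so that the maximal failure probability tends to zero. Reserve one message bit for a transmitter state $s_t$. The receiver has a state bit $s_r$, and both bits start at $0$. Choose letters with $W(y_c|x_c)>0=W(y_c|x_e)$ and $V(z_c|u_c)>0=V(z_c|u_e)$, and let $\gamma=\lceil\log n\rceil$. A round has length $n+2\gamma$ and four steps.
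\begin{enumerate}
\item The trial is run on $s_t$ and the current message.
\item The transmitter sends $\gamma$ copies of $x_c$ if it accepted, and of $x_e$ otherwise. The round is \emph{confirmed} if the receiver accepted and now sees a $y_c$.
\item If the round is confirmed and the decoded state equals $s_r$, the receiver outputs the message and flips $s_r$.
\item The receiver sends $\gamma$ copies of $u_c$ if the round is confirmed, and of $u_e$ otherwise. If the transmitter sees a $z_c$, it flips $s_t$ and takes the next message.
\end{enumerate}
In a confirmed round both parties accepted, so the decoded state and message are correct. Suppose that $s_t=s_r$ when a message starts. Its first confirmed round delivers it, and later confirmed rounds are recognized as repeats. The transmitter moves on only after a confirmed round, and doing so restores $s_t=s_r$. Thus every message is output once, correctly, before the next one starts. Whatever the past, a round ends the current message with probability $1-o(1)$. Hence $E[D]=n(1+o(1))$.
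\end{proof}

The second lemma serves the converses. For a code with $\bar n=E[N]<\infty$, put
\[
\bar P(x)=\frac1{\bar n}\sum_{i\ge1}\Pr(N\ge i,X_i=x),\qquad
\bar Q(u)=\frac1{\bar n}\sum_{i\ge1}\Pr(N\ge i,U_i=u),\qquad
\eta=\frac{\log(e\bar n)}{\bar n}.
\]
The geometric law has the largest entropy for a given mean, so $H(N)\le\bar n\eta$. A stopped sequence such as $Z^N$ is understood to include its length.

\begin{lemma}\label{lem:ent}
At each time $i$, draw $T_i$ from $(X_i,Y_i)$ and $T_i'$ from $(U_i,Z_i)$, using two fixed kernels with finite ranges and independent randomness. Let $(X,Y,T)$ and $(U,Z,T')$ be generated by the same channels and kernels from $X\sim\bar P$ and $U\sim\bar Q$. Then
\begin{align}
H(T^N,T'^N|M)&\ge\bar n\,[H(T|X)+H(T'|U)],\label{eq:lo}\\
H(T^N,T'^N)&\le\bar n\,[H(T)+H(T')+\eta].\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
The event $\{N\ge i\}$ and the inputs $X_i,U_i$ are determined by $M$ and the history before time $i$. Pad the sequence $(T_i,T_i')$ with blanks after time $N$, apply the chain rule, and condition the $i$-th term also on that history. This gives \eqref{eq:lo}. The expected number of $i\le N$ with $T_i=t$ is $\bar nP_T(t)$, and similarly for $T'$. So \eqref{eq:up} follows by bounding the entropy by the cross entropy with the law $\Pr(N=n)\prod_{i\le n}P_T(t_i)P_{T'}(t_i')$.
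\end{proof}

Since $Y^N$ determines $M$, taking $T=Y$ and constant $T'$ gives
\begin{equation}\label{eq:shannon}
\log|\cM|/\bar n\le I(\bar P,W)+\eta .
\end{equation}
In particular, $\bar n\to\infty$ and $\eta\to0$ as $|\cM|\to\infty$.

\subsection{Arbitrary forward channels}
Below the Shannon capacity the receiver can guess the transmitted word with high probability. The difficulty is to certify the guess when the feedback link is too slow to return it. In our scheme the receiver chooses a labelling of the input words under which no other word compatible with its observation has the same label as the guess. It is then enough to check the label. Part of the label is checked over the feedback link. The rest is encoded into a later forward block, where it does not hinder decoding because the receiver can already predict it.

Say that a map $\chi$ on $\cX^n$ \emph{isolates} $x^n$ at $y^n$ if $\chi(x'^n)\ne\chi(x^n)$ for all $x'^n\in\cX(y^n)\setminus\{x^n\}$.

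\begin{lemma}\label{lem:label}
Fix a test and $\delta>0$, and put
\[
d=\lfloor n(I(S;Y|X)+3\delta)\rfloor,\qquad c=\lfloor n(I(S;X)+\ell+3\delta)\rfloor .
\]
There are maps $\chi_j:\cX^n\to\{0,1\}^c$, $j\in\{0,1\}^d$, such that for i.i.d.\ pairs $(X_i,Y_i)\sim P_{XY}$, some $\chi_j$ isolates $X^n$ at $Y^n$ with probability tending to one.
\end{lemma}
\begin{proof}
Take the typicality parameter small enough in terms of $\delta$. Draw independent words $s^n(j,t)\sim P_S^n$ for $j\in\{0,1\}^d$ and $1\le t\le\lceil2^{n(I(S;X)-\delta)}\rceil$. Independently draw a uniformly random function $\xi$ from $\cX^n$ to strings of $\lceil n(\ell+2\delta)\rceil$ bits. The label $\chi_j(x^n)$ consists of the first $t$ for which $(s^n(j,t),x^n)$ is typical, the joint type of this pair, and $\xi(x^n)$. A reserved label is used if there is no such $t$. For large $n$ the label fits in $c$ bits.

There are at least $2^{n(I(S;X,Y)+2\delta)-1}$ words. By the covering lemma, with probability tending to one some word is jointly typical with $(X^n,Y^n)$. Let $s^n=s^n(j^*,t^*)$ be the first such word in a fixed order.

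Given $(X^n,Y^n,j^*,t^*)$, every other word has law $P_S^n$, possibly conditioned on not being typical with $(X^n,Y^n)$. This conditioning removes only words that are typical with $X^n$. Each other word is therefore typical with $X^n$ with probability at most $2^{-n(I(S;X)-\delta/2)}$. Hence $t^*$ is the index recorded in $\chi_{j^*}(X^n)$, except with probability $2^{-n\delta/2}$.

Suppose that it is, and let $x'^n\in\cX(Y^n)$ have the same index and joint type as $X^n$ under $\chi_{j^*}$. Then $\prod_ia_{s_i}(x_i')=\prod_ia_{s_i}(X_i)>0$. Summing the product weight over $\cX(Y^n)$ shows that the number of such words is at most
\[
\prod_{i=1}^n\frac{\sum_{x\in\cX(Y_i)}a_{s_i}(x)}{a_{s_i}(X_i)}\le2^{n(\ell+\delta)},
\]
where the inequality holds by typicality. The probability that one of them other than $X^n$ has the value $\xi(X^n)$ is at most $2^{-n\delta}$. Finally, fix a realization of the words and of $\xi$ that does at least as well as the average.
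\end{proof}

Algorithms \ref{alg:tx} and \ref{alg:rx} describe a trial that carries messages $m_1,\dots,m_K$ in blocks of length $n$. A label, padded with zeros if necessary, is split into an $f$-bit \emph{check} $\kappa$ and a $g$-bit \emph{carry} $\sigma$. Block $b$ uses a codebook $\phi_b(m,\sigma)\in\cX^n$. All feedback is sent with a z.u.e.\ code for $V$ that carries $d+f$ bits per block. A party that has rejected sends a fixed letter until the trial ends.

\begin{algorithm}[ht]
\caption{Transmitter}\label{alg:tx}
$\sigma_1,\sigma_2\leftarrow0$\;
\For{$b=1,\dots,K$}{
During block $b$, send $\mathbf x_b=\phi_b(m_b,\sigma_b)$\;
After block $b+1$, decode $(j_b,\hat\kappa_b)$ from the feedback, and reject on an erasure\;
Set $(\kappa_b,\sigma_{b+2})\leftarrow\chi_{j_b}(\mathbf x_b)$, and reject if $\kappa_b\ne\hat\kappa_b$\;}
Decode $(\hat\sigma_{K+1},\hat\sigma_{K+2})$. Accept if there is no erasure and it equals $(\sigma_{K+1},\sigma_{K+2})$, and reject otherwise\;
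\end{algorithm}

\begin{algorithm}[ht]
\caption{Receiver}\label{alg:rx}
$\hat\sigma_1,\hat\sigma_2\leftarrow0$\;
\For{$b=1,\dots,K$}{
On receiving $\mathbf y_b$, find $\hat m_b$ such that $\hat{\mathbf x}_b=\phi_b(\hat m_b,\hat\sigma_b)$ is typical with $\mathbf y_b$, and reject unless there is exactly one\;
Reject if $\phi_b(m,\sigma)=\hat{\mathbf x}_b$ for some $(m,\sigma)\ne(\hat m_b,\hat\sigma_b)$\;
Find the first $j_b$ such that $\chi_{j_b}$ isolates $\hat{\mathbf x}_b$ at $\mathbf y_b$, and reject if there is none\;
Set $(\hat\kappa_b,\hat\sigma_{b+2})\leftarrow\chi_{j_b}(\hat{\mathbf x}_b)$, and send $(j_b,\hat\kappa_b)$ during block $b+1$\;}
After block $K+1$, send $(\hat\sigma_{K+1},\hat\sigma_{K+2})$ and accept\;
\end{algorithm}

\begin{theorem}\label{thm:main}
If $W$ and $V$ each have a disprover, then
\begin{equation}\label{eq:main}
\Phi^*(W,C_{0u}(V))\le\Cn(W,V)\le\Phi^*(W,C(V)).
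\end{equation}
If in addition $C_{0u}(V)=C(V)$, for instance if $V$ factorizes, then
\[
\Cn(W,V)=\Phi^*(W,C(V)).
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
It suffices to show that $\Cn(W,V)\ge\Phi(W,r)$ for $0<r<C_{0u}(V)$. Indeed, a scheme for $(W^k,V^k)$ is a scheme for $(W,V)$ that takes $k$ times as long, $C_{0u}(V^k)\ge kC_{0u}(V)$, and $\Phi^*$ is continuous in $r$.

\emph{Parameters.} Fix a test with $I(S;Y|X)\le r$. Put $\psi=H(X|S)-\ell+r-I(S;Y|X)$, and let $0<R<\min\{I(X;Y),\psi\}$. Choose $\delta>0$ with $r+7\delta<C_{0u}(V)$, and take $d$, $c$ and the maps $\chi_j$ from Lemma \ref{lem:label}. Each $m_b$ has $\lfloor nR\rfloor$ bits, and
\[
f=\lfloor n(r+7\delta)\rfloor-d\ge0,\qquad g=\max\{c-f,0\}.
\]
There are z.u.e.\ codes for $V$ of length $n$ that carry $d+f$ bits with maximal erasure probability tending to zero. For large $n$,
\[
c-f\le n\,[I(S;X)+\ell+I(S;Y|X)-r]=n\,[H(X)-\psi],
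\]
and therefore
\begin{equation}\label{eq:room}
R+g/n\le\max\{R,\ R+H(X)-\psi\}<H(X).
\end{equation}
The last two carries have at most $2n\log|\cX|$ bits in total. So the trial fits in $K+K_0$ blocks, where $K_0=1+\lceil2\delta^{-1}\log|\cX|\rceil$ does not depend on $K$ or $n$.

\emph{Zero error.} Suppose that both parties accept. Then no feedback block was erased, so all feedback was decoded correctly. Thus the parties use the same $j_b$, we have $\kappa_b=\hat\kappa_b$ for all $b$, and the last two carries agree. Let $b\le K$ and assume that $\sigma_{b+2}=\hat\sigma_{b+2}$. Then $\chi_{j_b}(\mathbf x_b)=\chi_{j_b}(\hat{\mathbf x}_b)$. Since $\mathbf x_b\in\cX(\mathbf y_b)$ and $\chi_{j_b}$ isolates $\hat{\mathbf x}_b$ at $\mathbf y_b$, it follows that $\mathbf x_b=\hat{\mathbf x}_b$. The receiver checked that this word has only one preimage under $\phi_b$, so $(m_b,\sigma_b)=(\hat m_b,\hat\sigma_b)$. Downward induction on $b$ shows that all the messages are correct. This holds for every choice of codebooks.

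\emph{Failure probability.} Draw all codewords of all the $\phi_b$ independently from $P_X^n$. Consider the ideal process in which $j_b$ is the first index that isolates the true $\mathbf x_b$ at $\mathbf y_b$, or a default index if there is none, and is handed to the transmitter directly. In that process $(m_b,\sigma_b)$ is independent of $\phi_b$. Hence $(\mathbf x_b,\mathbf y_b)$ is i.i.d.\ with law $P_{XY}$ and is independent of the other codewords of $\phi_b$. Each of the following events then has probability tending to zero:
\begin{itemize}
\item typicality decoding among the words $\phi_b(\cdot,\sigma_b)$ does not return $m_b$, because $R<I(X;Y)$;
\item another pair $(m,\sigma)$ has the codeword $\mathbf x_b$, by \eqref{eq:room} and the typicality of $\mathbf x_b$;
\item no $\chi_j$ isolates $\mathbf x_b$ at $\mathbf y_b$, by Lemma \ref{lem:label}.
\end{itemize}
If none of them occurs for any $b$ and no feedback block is erased, the trial coincides with the ideal process and both parties accept. For fixed $K$, some choice of codebooks therefore has failure probability tending to zero. Lemma \ref{lem:trial} gives $\Cn\ge RK/(K+K_0)$, and we let $K\to\infty$.
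\end{proof}

\begin{proof}[Proof of the upper bound]
Take a zero-error code with $\bar n<\infty$. Put $R=\log|\cM|/\bar n$, $\rho=C(V)+\eta$ and $p(x,y)=\bar P(x)W(y|x)$, and let $h=H(Y|X)$ under $p$. From the code we build a test for $W^k$ with $\ell=0$.

\emph{One run.} Apply \eqref{eq:lo} with $(T,T')=(Y,Z)$, and \eqref{eq:up} with constant $T$ and $T'=Z$. This gives
\[
H(Y^N,Z^N|M)-H(Z^N)\ge\bar n\,[h-I(\bar Q,V)-\eta]\ge\bar n(h-\rho).
\]
Now $X^N$ is a function of $(M,Z^N)$, and $M$ is a function of $Y^N$. Hence
\begin{align}
H(Y^N|X^N,Z^N)&\ge H(Y^N|M,Z^N)\ge\bar n(h-\rho),\label{eq:one}\\
H(X^N,Y^N|Z^N)&=H(M,Y^N,Z^N)-H(Z^N)\ge\bar n(R+h-\rho).\label{eq:two}
\end{align}
Let $\mathcal A(z^n)=\{x^n(m,z^n):m\in\cM\}$. By \eqref{eq:rect}, almost surely
\begin{equation}\label{eq:alone}
\mathcal A(Z^N)\cap\cX(Y^N)=\{X^N\}.
\end{equation}

\emph{Embedding many runs in an i.i.d.\ sequence.} Because of the feedback, $Y^N$ given $X^N$ need not have a product law. We remove this dependence by placing the runs at random positions of a memoryless sequence.

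Let $\omega$ consist of $L$ independent runs, of total length $\tilde N$. Let $\tilde X$ and $\tilde Y$ be their concatenated forward inputs and outputs, and let $\tilde Z$ be the list of their $L$ feedback output sequences. Let $\tau(x,y)$ count the occurrences of $(x,y)$ in $(\tilde X,\tilde Y)$, so that $E[\tau(x,y)]=L\bar n\,p(x,y)$. Independently of $\omega$, draw $k$ i.i.d.\ pairs $(\mathbf X,\mathbf Y)$ from $p$. Let $\Gamma$ be the event that every $(x,y)$ occurs at least $\tau(x,y)$ times in $(\mathbf X,\mathbf Y)$. For fixed $\delta>0$ and $k=\lceil(1+\delta)L\bar n\rceil$, the law of large numbers gives $\Pr(\Gamma)\to1$. Letting $\delta$ tend to zero slowly, we obtain $k=k(L)$ with $k/L\to\bar n$ and $\Pr(\Gamma)\to1$.

On $\Gamma$, choose $\pi$ uniformly among the injections $\{1,\dots,\tilde N\}\to\{1,\dots,k\}$ that satisfy $(\mathbf X_{\pi(i)},\mathbf Y_{\pi(i)})=(\tilde X_i,\tilde Y_i)$ for all $i$. Let $S_0$ consist of $\pi$ and the pairs of $(\mathbf X,\mathbf Y)$ outside its image, and put $S=(S_0,\tilde Z)$. Off $\Gamma$, let $S=S_0$ consist of a flag and all of $(\mathbf X,\mathbf Y)$. Since $\tilde N\le k$ on $\Gamma$, the variable $S$ takes finitely many values.

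On $\Gamma$, let $a_S$ be the indicator of the words in $\cX^k$ that agree with $\mathbf X$ outside the image of $\pi$ and whose $L$ segments, read through $\pi$, lie in the respective sets $\mathcal A(\cdot)$ specified by $\tilde Z$. Off $\Gamma$, let $a_S$ be the indicator of $\{\mathbf X\}$. This is a test for $W^k$, and $\ell=0$ by \eqref{eq:alone}.

\emph{Entropies of the test.} The law of $S_0$ given $\omega$ depends only on $\tau$. For the flagged values this is clear. A given injection, together with given outside pairs having counts $w(x,y)$, has conditional probability
\[
\prod_{(x,y):\,p(x,y)>0}p(x,y)^{\tau(x,y)+w(x,y)}\,\frac{w(x,y)!}{(\tau(x,y)+w(x,y))!}.
\]
Therefore $I(\omega;S_0)\le H(\tau)$, which is $O(\log L)$ because each count has mean $O(L)$. Conditioning on $S_0$ thus lowers $H(\tilde Y|\tilde X,\tilde Z)$ and $H(\tilde X,\tilde Y|\tilde Z)$ by at most $O(\log L)$.

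The event $\Gamma$ is determined by $S_0$, and $\tilde N$ is determined by $\tilde Z$. So the complement of $\Gamma$ contributes at most $E[\tilde N1_{\Gamma^c}]\log(|\cX||\cY|)$ to either $H(\tilde Y|\tilde X,\tilde Z,S_0)$ or $H(\tilde X,\tilde Y|\tilde Z,S_0)$. This is $o(L)$, since $\tilde N/L\to\bar n$ in mean. On $\Gamma$ and given $S$, the words $\tilde X$ and $\mathbf X$ determine each other, as do $\tilde Y$ and $\mathbf Y$. Summing \eqref{eq:one} and \eqref{eq:two} over the runs now gives
\[
H(\mathbf Y|\mathbf X,S)\ge k(h-\rho)-o(k),\qquad H(\mathbf X,\mathbf Y|S)\ge k(R+h-\rho)-o(k).
\]
As $H(\mathbf Y|\mathbf X)=kh$, these bounds read
\begin{align*}
I(S;\mathbf Y|\mathbf X)&\le k\rho+o(k),\\
H(\mathbf X|S)-I(S;\mathbf Y|\mathbf X)=H(\mathbf X,\mathbf Y|S)-kh&\ge k(R-\rho)-o(k).
\end{align*}
Also $I(\mathbf X;\mathbf Y)\ge k(R-\eta)$ by \eqref{eq:shannon}. For any $r>\rho$ and large $L$, the test therefore shows that $\Phi(W^k,kr)\ge k(R-\eta)$. Hence $R\le\Phi^*(W,C(V)+2\eta)+\eta$. Let $|\cM|\to\infty$ and use the continuity of $\Phi^*$ at $C(V)>0$.
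\end{proof}

Theorem \ref{thm:main} contains \eqref{eq:old} and shows exactly when its lower bound is tight. That rates above $C_{0u}(W)$ can be achievable was already shown in \cite{AD18}.

\begin{corollary}
If $W$ and $V$ each have a disprover, then
\[
\Cn(W,V)\ge(1-\lambda)C_{0u}(W)+\lambda C(W),\qquad\lambda=\min\{1,\ C_{0u}(V)/C(W)\}>0 .
\]
Hence $\Cn(W,V)=C_{0u}(W)$ if and only if $C_{0u}(W)=C(W)$.
\end{corollary}
\begin{proof}
Let the first $\lfloor\lambda k\rfloor$ inputs be i.i.d.\ with a capacity-achieving law, and let $S$ be these inputs. Let the remaining $k'$ inputs be an independent, uniformly chosen codeword of a z.u.e.\ code with rate $R'$ and maximal erasure probability $\epsilon<1$. Let $a_S$ be the indicator of the words formed by $S$ followed by a codeword. Then $I(S;Y^k|X^k)=0$ and
\[
H(X^k|S)-\ell\ge(1-\epsilon)k'R',\qquad I(X^k;Y^k)\ge\lfloor\lambda k\rfloor C(W)+(1-\epsilon)k'R' .
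\]
Since $kC_{0u}(V)\ge\lambda kC(W)$, the last right side is a lower bound on $\Phi(W^k,kC_{0u}(V))$. Let $k\to\infty$, $\epsilon\to0$ and $R'\to C_{0u}(W)$, and apply \eqref{eq:main}. The final assertion follows because $\Phi^*\le C(W)$.
\end{proof}

\subsection{A single-letter converse and binary-input links}
The upper bound in \eqref{eq:main} credits the feedback link with its full Shannon capacity, even if few of its outputs rule anything out. The next bound accounts for this. Define
\[
J(P,W)=\min I(X;T),
\]
where $X\sim P$, $P_{Y|X}=W$, and the minimum is over random sets $T$ with $X\in T\subseteq\cX(Y)$ almost surely. Let $\bar W$ be the channel from $X$ to the set $\cX(Y)$. Define $J(Q,V)$ and $\bar V$ in the same way. The choice $T=\cX(Y)$ gives $J(P,W)\le I(P,\bar W)$. A z.u.e.\ decoder for $V$ uses only the sets $\cU(z_i)$, so $C_{0u}(V)=C_{0u}(\bar V)$, as noted in \cite[Prop.~II.1]{BLS}.

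\begin{theorem}\label{thm:single}
If $W$ and $V$ each have a disprover, then
\begin{equation}\label{eq:J}
\Cn(W,V)\le\sup_{P,Q}\min\{I(P,W),\ J(P,W)+J(Q,V)\}.
\end{equation}
If in addition $\bar W$ and $\bar V$ factorize, which is always so when both links have binary inputs, then
\begin{equation}\label{eq:exact}
\Cn(W,V)=\max_P\min\{I(P,W),\ I(P,\bar W)+C(\bar V)\}.
\end{equation}
\end{theorem}
\begin{proof}
Given a code, apply Lemma \ref{lem:ent} with kernels that attain $J(\bar P,W)$ and $J(\bar Q,V)$. Suppose that two runs $(m,y^n,z^n)$ and $(m',y'^n,z'^n)$ can produce the same sets $(t^n,t'^n)$. Then $x_i\in t_i\subseteq\cX(y_i')$ and $u_i'\in t_i'\subseteq\cU(z_i)$ for all $i$. Applying \eqref{eq:rect} to $(m,y'^n,z^n)$ gives $m=m'$. Thus $(T^N,T'^N)$ determines $M$, and
\[
\log|\cM|=I(M;T^N,T'^N)\le\bar n\,[J(\bar P,W)+J(\bar Q,V)+\eta].
\]
Together with \eqref{eq:shannon} this proves \eqref{eq:J}, and hence the upper bound in \eqref{eq:exact}.

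For the lower bound, let $A$ be the input factor of $\bar W$. Use the test with $X\sim P$, constant $S$ and $a(x)=P(x)A(x)$. Then $a(X)/\sum_{x\in\cX(Y)}a(x)$ is the posterior probability of $X$ given $\cX(Y)$, so $H(X)-\ell=I(P,\bar W)$. Since $C_{0u}(V)=C_{0u}(\bar V)=C(\bar V)$, Theorem \ref{thm:main} gives \eqref{eq:exact}.

Finally, if the inputs are binary, the outputs of $\bar W$ are among $\{0\}$, $\{1\}$ and $\{0,1\}$. Its bipartite graph then has no cycle, so it factorizes. The same holds for $\bar V$.
\end{proof}

For example, let $W$ deliver its input bit intact, marked as reliable, with probability $\alpha\in(0,1)$. Otherwise the bit passes unmarked through a binary symmetric channel with crossover probability $p\in(0,\frac12)$. Let $V$ be the same channel with $\beta\in(0,1)$ in place of $\alpha$. Then $\bar W$ and $\bar V$ are erasure channels, the uniform input maximizes both terms of \eqref{eq:exact}, and
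\[
\Cn(W,V)=\min\{C(W),\ \alpha+\beta\},\qquad C(W)=1-(1-\alpha)h_2(p).
\]
The lower bound in \eqref{eq:old} is $\alpha$. When $\alpha+\beta<C(W)$, both inequalities in \eqref{eq:old} are strict. So is the upper bound in \eqref{eq:main}, because the test just used gives $\Phi^*(W,C(V))\ge\min\{C(W),\alpha+C(V)\}$, and $C(V)>\beta$.

\subsection{Nearly noiseless links}
We now prove a two-link counterpart of the low-noise limit of \cite{ACZ,BLS}. Let $\cY=\cX$ and $\cZ=\cU$, and suppose that
\begin{equation}\label{eq:eps}
W(x|x)\ge1-\epsilon\quad\text{and}\quad V(u|u)\ge1-\epsilon\qquad\text{for all }x,u .
\end{equation}
For words of length $n$, write $\mathbf x\to\mathbf x'$ if $W^n(\mathbf x'|\mathbf x)>0$, and $\mathbf u\to\mathbf u'$ if $V^n(\mathbf u'|\mathbf u)>0$. Call a family of pairs $(\mathbf x_m,\mathbf u_m)\in\cX^n\times\cU^n$ an \emph{echo code} if the $\mathbf x_m$ are distinct and
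\[
\mathbf x_m\to\mathbf x_{m'}\ \text{ and }\ \mathbf u_{m'}\to\mathbf u_m\quad\Longrightarrow\quad m=m' .
\]
Let $\mu_n$ be the largest size of an echo code. Products of echo codes are echo codes, so $\Sigma=\lim_n\frac1n\log\mu_n=\sup_n\frac1n\log\mu_n$ exists. It depends only on the positions of the zeros of $W$ and $V$.

\begin{theorem}\label{thm:low}
Fix the alphabets and the positions of the zeros of $W$ and $V$, with a disprover in each link. Then $\Cn(W,V)\to\Sigma$ as $\epsilon\to0$, uniformly over the channels that satisfy \eqref{eq:eps}.
\end{theorem}
\begin{proof}
Let $0<\epsilon<\frac12$. For the converse, let $\Delta$ be the sequence of length $N$ whose $i$-th entry is a blank if $Y_i=X_i$ and $Z_i=U_i$, and is $(X_i,Y_i,U_i,Z_i)$ otherwise. The expected number of non-blank entries is at most $2\epsilon\bar n$. Bounding the entropy by a cross entropy gives
\[
H(\Delta)\le\bar n(\eta+\theta),\qquad\theta=\log\frac1{1-2\epsilon}+2\epsilon\log\frac{|\cX|^2|\cU|^2}{2\epsilon}.
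\]
Fix a value of $\Delta$, of length $n$. For each message $m$ consistent with it choose one such run, with inputs $\mathbf x_m,\mathbf u_m$ and outputs $\mathbf y_m,\mathbf z_m$. The $\mathbf x_m$ are distinct, since $\mathbf x_m$ and $\Delta$ determine $\mathbf y_m$ and hence $m$. Suppose that $\mathbf x_m\to\mathbf x_{m'}$ and $\mathbf u_{m'}\to\mathbf u_m$. At blank positions the outputs equal the inputs, and at the other positions the two runs coincide. So $W^n(\mathbf y_{m'}|\mathbf x_m)V^n(\mathbf z_m|\mathbf u_{m'})>0$, and $m=m'$ by \eqref{eq:rect}. The pairs thus form an echo code, whence $H(M|\Delta)\le E[\log\mu_N]\le\bar n\Sigma$. Since $\log|\cM|\le H(\Delta)+H(M|\Delta)$, we obtain $\Cn\le\Sigma+\theta$, and $\theta\to0$ with $\epsilon$.

For achievability, fix an echo code of length $k$ and size $\mu_k$, and let $3k\epsilon<\frac12$. There are letters with $W(x'|x)=0$, and \eqref{eq:forney} with $P$ uniform on $\{x,x'\}$ gives $C_{0u}(W)\ge(1-\epsilon)/2>\frac14$. The same holds for $V$.

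Consider the following trial for messages $m_1,\dots,m_K$. In block $b$ the transmitter sends $\mathbf x_{m_b}$. If the receiver sees some $\mathbf x_{m'}$, it sets $\hat m_b=m'$ and returns $\mathbf u_{m'}$ in the next block. Otherwise it marks $b$ and returns a fixed word. The transmitter marks $b$ unless it receives $\mathbf u_{m_b}$. By the definition of an echo code, $\hat m_b=m_b$ if neither party marks $b$.

The receiver next sends its set of marks. The transmitter replies with the union of the two sets and the messages in the blocks of that union. Both transmissions use fixed-length z.u.e.\ codes of rate $\frac14$, with room for $3k\epsilon K$ marks. A party rejects if it sees an erasure or has too many marks to send. If both accept, the receiver has all the messages correctly.

The blocks are marked independently, each with probability at most $2k\epsilon$, so the failure probability tends to zero as $K\to\infty$. Each closing transmission needs at most $K[h_2(3k\epsilon)+3k\epsilon\log\mu_k]+O(1)$ bits. Lemma \ref{lem:trial} gives
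\[
\Cn\ge\frac{\log\mu_k}{k+8\,[h_2(3k\epsilon)+3k\epsilon\log\mu_k]} .
\]
Let $\epsilon\to0$ and then $k\to\infty$.
\end{proof}

Two special cases bear on the form of Theorem \ref{thm:main}. Let $x\to x'$ mean that $x$ and $x'$ are equal or adjacent in a graph $G$. Let $\Theta(G)$ be the Shannon capacity of $G$, written multiplicatively.

First, let $V$ be noiseless with $q\ge2$ letters. The words $\mathbf x_m$ that share a value of $\mathbf u_m$ form an independent set in the strong power $G^n$, so
\begin{equation}\label{eq:graph}
\Sigma\le\log\min\{|\cX|,\ q\,\Theta(G)\}.
\end{equation}
Equality holds when $G$ is a cycle. Indeed, $q^n$ random translates of a largest independent set $\mathcal I$ of $G^n$ cover at least $(1-e^{-1})\min\{|\cX|^n,q^n|\mathcal I|\}$ words on average, and each covered word can be paired with the index of a translate that contains it. For the pentagon with one bit of feedback per channel use, the limit is $\log(2\sqrt5)$, since $\Theta=\sqrt5$ \cite{Lovasz}. For any odd cycle of length at least five it is $1+\log\Theta(G)$, since $\Theta(G)\le|\cX|/2$ \cite{Shannon}. Evaluating $\Phi^*(W,1)$ for all $W$ therefore includes finding the Shannon capacities of these cycles.

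Second, let the zeros of $V$ be given by the complement $\bar G$. The pairs $(x,x)$ form an echo code, so $\Sigma=\log|\cX|$. On the other hand, $C_{0u}(V)\to\log\Theta(\bar G)$ \cite{ACZ,BLS}. Put $q=\lfloor\Theta(\bar G)\rfloor+1$. For small $\epsilon$ the lower bound in \eqref{eq:main} is at most $\Phi^*(W,\log q)$, which is the capacity with a noiseless $q$-ary feedback link. By \eqref{eq:graph}, the limit of that capacity is at most $1+\log(\Theta(G)\Theta(\bar G))$. Alon \cite{Alon} constructed arbitrarily large graphs with $\Theta(G)\Theta(\bar G)=|\cX|^{o(1)}$, so the lower bound in \eqref{eq:main} can be far from tight. With the example after Theorem \ref{thm:single}, this shows that neither inequality in \eqref{eq:main} is an equality for all $V$.

\section{Conclusion}
A feedback link with a disprover can certify a decision made by an ordinary decoder, and the part of the certificate that it cannot carry can be passed on to later forward blocks. When the forward link has a disprover and $C_{0u}(V)=C(V)$, this scheme is optimal, and the feedback link matters only through the number $C(V)$. The resulting formula is regularized. When $C_{0u}(V)<C(V)$, we have found the capacity for the pairs in Theorem \ref{thm:single} and in the low-noise limit. The remaining pairs are not settled here, and the last example shows that a formula for them must account for how the zeros of the two links interact.

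\end{document}
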